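# Staircase splitting for general structured sparse regression: the optimal number of iterations, up to an additive constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider least squares regression with an $\ell_1$ penalty and a structured penalty $\max_{\alpha\in\mathcal Q}\alpha^TC\beta$, a form that includes the overlapping group lasso and the graph-guided fused lasso. The smoothing proximal gradient (SPG) method of Chen, Lin, Kim, Carbonell and Xing (2012) multiplies once per iteration by the design matrix, by $C$, and by their transposes. We determine, to within three iterations and for all values of the problem parameters, how many iterations the best deterministic method of this kind needs. The answer is an explicit quantity smaller than $0.28$ times the SPG bound, and it is attained by a new *staircase splitting* method. We also obtain the exact minimax error for the lasso. After $n$ iterations it is $\frac12LR^2\tan^2\frac{\pi}{4n+2}$, where $L$ bounds the squared norm of the design and $R$ bounds the initial distance to a solution.

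*Key words and phrases:* structured sparsity, lasso, operator splitting, oracle complexity, optimal methods.

## 1. Introduction

Prior knowledge about groups or networks of features is commonly built into high-dimensional regression through a nonseparable penalty. The proximal operator of such a penalty rarely has a closed form, while multiplication by the matrix $C$ that defines it is cheap. Chen et al. (2012) exploited this by combining the smoothing of Nesterov (2005) with FISTA [Beck and Teboulle (2009)]. Their main result, Theorem 2 of their paper, states that SPG reaches accuracy $\varepsilon$ within

$$
T_{\rm SPG}=\sqrt{\frac{4R^2}{\varepsilon}\Big(L+\frac{2Dc^2}{\varepsilon}\Big)}\tag{1.1}
$$

iterations. Here $L\ge\lambda_{\max}(X^TX)$, $c\ge\|C\|$, $D\ge\max_{\alpha\in\mathcal Q}\frac12\|\alpha\|^2$ and $R\ge\|\beta^*-\beta^0\|$.

Lower bounds for closely related problems [Nemirovsky (1992), Ouyang and Xu (2021)] indicate that the order of (1.1) cannot be improved using matrix–vector products alone. Later methods reduced the constants, as we review in Section 4. To our knowledge, the number of iterations actually required has remained unknown, even for the lasso.

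In this paper we find that number. Let $\psi\in(0,\pi/2)$ be the unique solution of the first equation below, and define $T$ by the second:

$$
\sin^2\psi\,(2+\psi\tan\psi)=\frac{\varepsilon L}{Dc^2},\qquad
T=\sqrt{\frac{LR^2}{8\varepsilon}(\psi+\cot\psi)(\psi+2\cot\psi)}.\tag{1.2}
$$

We construct a method with the following properties.

(a) It reaches accuracy $\varepsilon$ in fewer than $T+3$ iterations, each using the same four matrix products as SPG. Moreover, $T<0.28\,T_{\rm SPG}$.

(b) No deterministic method with such iterations can guarantee this accuracy in $T-3$ iterations or fewer.

(c) The two matrices may be given separate budgets. With $n$ products by each of $X,X^T$ and $m$ products by each of $C,C^T$, the error is at most
$$
\frac{LR^2}{2}\tan^2\frac{\pi}{4n+2}+\frac{\sqrt{2D}\,cR}{2m+1}.
$$
Each of the two terms is by itself a lower bound, for every $n$ and $m$.

(d) For the lasso it is exactly minimax. Its guarantee is asymptotically $32/\pi^2\approx3.24$ times smaller than that of OptISTA [Jang, Das Gupta and Ryu (2025)], the optimal method for a general smooth loss.

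Section 2 fixes the problem class and the model of computation. Section 3 gives the method and the main theorems. Section 4 compares them with earlier work, Section 5 covers other losses and multi-task regression, and Section 6 concludes. Proofs are in the Appendix.

## 2. Background: structured sparse regression by matrix–vector products

For $X\in\mathbb R^{N\times J}$, $y\in\mathbb R^N$, $\lambda\ge0$ and a nonempty compact convex set $\mathcal Q$, the problem is to minimize

$$
f(\beta)=g(\beta)+\Omega(\beta)+\lambda\|\beta\|_1,\qquad
g(\beta)=\tfrac12\|y-X\beta\|^2,\qquad
\Omega(\beta)=\max_{\alpha\in\mathcal Q}\alpha^TC\beta .
$$

Unmarked norms are Euclidean for vectors and spectral for matrices. Chen et al. (2012) showed that two widely used penalties have this form.

(1) *Overlapping-group-lasso penalty.* The set $\mathcal Q$ is a product of unit balls, one for each group, and $D=|\mathcal G|/2$.

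(2) *Graph-guided-fused-lasso penalty.* The matrix $C$ is a signed, weighted incidence matrix, $\mathcal Q=[-1,1]^{|E|}$, and $D=|E|/2$.

For $\mu>0$ let $f_\mu(\beta)=\max_{\alpha\in\mathcal Q}(\alpha^TC\beta-\frac\mu2\|\alpha\|^2)$ and $\widetilde f=g+f_\mu+\lambda\|\cdot\|_1$. Then

$$
f\le\widetilde f+\mu D.\tag{2.1}
$$

Fix positive numbers $L,c,D,R$. The class $\mathcal P$ consists of all instances $(X,y,C,\mathcal Q,\lambda,\beta^0)$, of any dimensions, that satisfy the four bounds stated after (1.1) for some minimizer $\beta^*$. The *error* of an output $\widehat\beta$ is $f(\widehat\beta)-f(\beta^*)$.

A *method* is a deterministic procedure that is given the four constants, the dimensions, and $y,\mathcal Q,\lambda,\beta^0$. It learns about $X$ and $C$ only by multiplying vectors of its choice by $X$, $X^T$, $C$ or $C^T$. Its other computations are unrestricted, and we make no linear span assumption.

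An *iteration* contains at most one product with each of the four matrices. They may come in any order, and each may depend on all earlier answers. We write $t^*(\varepsilon)$ for the least number of iterations in which some method guarantees error at most $\varepsilon$ throughout $\mathcal P$.

## 3. Staircase splitting

We first express the problem through three functions with explicit proximal operators. We then show that every monotone staircase inside a certain convex subset of the unit cube yields an algorithm with a common error bound. Designing a fast method thus amounts to finding a staircase with few steps.

### 3.1. Reformulation of the loss and the penalty

We use the lifting of O'Connor and Vandenberghe (2020). Put $(K_1,c_1)=(X,\sqrt L)$, $(K_2,c_2)=(C,c)$ and $S_l=(c_l^2I-K_lK_l^T)^{1/2}$. For $x=(\beta,\zeta_1,\zeta_2)$ define
$$
A_lx=K_l\beta+S_l\zeta_l,\qquad\text{so that}\qquad A_lA_l^T=c_l^2I\quad(l=1,2).
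$$
Let $\iota\{\cdot\}$ be $0$ when its condition holds and $+\infty$ otherwise, and set
$$
F_0(x)=\lambda\|\beta\|_1+\iota\{\zeta_1=0,\ \zeta_2=0\},\qquad
F_1(x)=\iota\{A_1x=y\},\qquad
F_2(x)=\max_{\alpha\in\mathcal Q}\alpha^TA_2x .
$$
At $x=(\beta,0,0)$ we have $F_2(x)=\Omega(\beta)$, and $g(\beta)$ is $L/2$ times the squared distance from $x$ to the set $\{A_1x=y\}$.

The square roots $S_l$ are never computed. Every vector we handle has the form $(\beta,S_1\eta_1,S_2\eta_2)$, and we store it as $(\beta,\eta_1,\eta_2,K_1^T\eta_1,K_2^T\eta_2)$. Linear combinations of stored vectors require no matrix products.

Write $\operatorname{prox}_{\tau F}(x)=\arg\min_{x'}\{\tau F(x')+\frac12\|x'-x\|^2\}$. Let $\operatorname{soft}$ denote soft-thresholding and $\Pi_{\mathcal Q}$ the projection onto $\mathcal Q$.

**Proposition 1.** *Let $\tau>0$. Then $\operatorname{prox}_{\tau F_0}(x)=(\operatorname{soft}(\beta,\tau\lambda),0,0)$. For $l=1,2$, we have $\operatorname{prox}_{\tau F_l}(x)=x-\tau A_l^T\alpha_l$, where*
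$$
\alpha_1=\frac{A_1x-y}{\tau L},\qquad \alpha_2=\Pi_{\mathcal Q}\Big(\frac{A_2x}{\tau c^2}\Big).
$$
*On stored vectors, $\operatorname{prox}_{\tau F_l}$ costs one product with $K_l$ and one with $K_l^T$.*

### 3.2. Admissible staircases

**Definition 1.** A *staircase* is a sequence $s_0=(1,1,1),s_1,\dots,s_I=(0,0,0)$ in which step $i$ lowers a single coordinate $l_i\in\{0,1,2\}$ by an amount $\omega_i>0$. For $\rho,\mu>0$, it is *$(\rho,\mu)$-admissible* if each of its vertices $(b_0,b_1,b_2)$ satisfies

$$
\frac{L(b_0-b_1)^2}{1-b_1^2}+\frac{c^2(b_0-b_2)^2}{\mu}\le\rho .\tag{3.1}
$$

When $b_1=1$, the first term is read as $0$ if $b_0=1$ and as $+\infty$ otherwise.

A step in coordinate $l$ will be one proximal step on $F_l$. To obtain its coefficients, define
$$
P(s)=\begin{pmatrix}(b_0-b_1)/\sqrt\rho&(b_0-b_2)/\sqrt\rho\\-b_1/\sqrt L&0\end{pmatrix},\qquad
\Lambda=\begin{pmatrix}1/L&0\\0&\mu/c^2\end{pmatrix},
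$$
and let $d_0=(-1,-1)^T$, $d_1=(1,0)^T$, $d_2=(0,1)^T$.

**Proposition 2.** *For an admissible staircase there are matrices $W_i\in\mathbb R^{4\times2}$, whose upper halves are $P(s_i)$, and vectors $v_i\in\mathbb R^4$ such that*
$$
W_i^TW_i=\Lambda,\qquad W_i-W_{i-1}=\omega_iv_id_{l_i}^T,\qquad (W_i+W_{i-1})^Tv_i=0 .
$$
*The first entry of $v_i$ is $\rho^{-1/2}$. The second is $L^{-1/2}$ if $l_i=1$ and $0$ otherwise. Each $v_i$ is obtained from one $2\times2$ matrix square root and one plane rotation.*

### 3.3. The staircase splitting algorithm

> **Algorithm 1** (Staircase splitting)
>
> **Input:** an instance, an admissible staircase, and the vectors $v_i$ of Proposition 2.
>
> **Initialization:** $x^0=(\beta^0,0,0)$ and $Z_0=0$, a matrix with four columns of the same length as $x^0$.
>
> **Iterate** for $i=1,\dots,I$:
> 1. $w^i=x^0-Z_{i-1}v_i$.
> 2. $x^i=\operatorname{prox}_{\tau_iF_{l_i}}(w^i)$, where $\tau_i=\omega_i\|v_i\|^2/2$.
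> 3. $q^i=2(w^i-x^i)/\|v_i\|^2$ and $Z_i=Z_{i-1}+q^iv_i^T$.
>
> **Output:** $\widehat\beta$, where $(\widehat\beta,0,0)=\sum_{i:\,l_i=0}\omega_ix^i$.

Steps that come after $b_0$ has reached zero do not affect the output. They are used only in the analysis and are not executed.

**Theorem 1.** *For a $(\rho,\mu)$-admissible staircase, Algorithm 1 satisfies*
$$
\widetilde f(\widehat\beta)\le f(\beta)+\frac\rho2\|\beta-\beta^0\|^2\qquad\text{for every }\beta\in\mathbb R^J .
$$
*In particular, its error on $\mathcal P$ is at most $\mu D+\rho R^2/2$.*

The proof averages the subgradient inequalities from all steps. What remains is exactly $-\frac12\|Z_I\|_F^2$ plus terms involving $\beta$. Two columns of $Z_I$ absorb those terms. The other two pay for the disagreement between the average iterates of $F_0$, $F_1$ and $F_2$.

### 3.4. Convergence rate and time complexity

**Theorem 2.** *Let $L,c,D,R,\varepsilon>0$, and let $T$ be given by (1.2).*

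*(a) With the staircase of Appendix A.4, Algorithm 1 has error at most $\varepsilon$ on $\mathcal P$ and uses fewer than $T+3$ iterations.*

*(b) Every method that uses at most $T-3$ iterations has error greater than $\varepsilon$ on some instance in $\mathcal P$. Consequently,*
$$
|t^*(\varepsilon)-T|<3 .
$$

*(c) We have*
$$
T\le\sqrt{\frac{R^2}{4\varepsilon}\Big(\frac{\pi^2}{8}L+\frac{2Dc^2}{\varepsilon}\Big)}<0.28\,T_{\rm SPG}.
$$

In part (a), the coordinates $b_1$ and $b_2$ take turns jumping past each other, and $b_0$ moves so that only one term of (3.1) is nonzero at each vertex. The loss limits the jumps while $b_1>\cos\psi$, and the penalty limits them afterwards. The hard instance in part (b) has the same two phases. It is a chain of variables linked first by $X$ and then by $C$.

When one matrix is much cheaper to apply than the other, separate budgets are more useful.

**Theorem 3.** *Let $n\ge1$ and $m\ge0$. Allow $n$ products with each of $X,X^T$ and $m$ products with each of $C,C^T$, in any order, and put*
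$$
\mathcal E_1=\frac{LR^2}{2}\tan^2\frac{\pi}{4n+2},\qquad \mathcal E_2=\frac{\sqrt{2D}\,cR}{2m+1}.
$$

*(a) Within this budget, Algorithm 1 achieves error at most $\mathcal E_1+\mathcal E_2$ on $\mathcal P$. For the lasso ($\Omega\equiv0$) it achieves error at most $\mathcal E_1$.*

*(b) Every method within this budget has worst-case error at least $\max(\mathcal E_1,\mathcal E_2)$ on $\mathcal P$, and at least $\mathcal E_1$ on the lasso instances in $\mathcal P$.*

*In particular, the minimax error for the lasso equals $\mathcal E_1$.*

**Remark 1.** For the lasso the coordinate $b_2$ is dropped, and Algorithm 1 reduces to a short recursion that does not involve $R$. Let $\theta=\pi/(4n+2)$, $u=\beta^0$, $r=X\beta^0-y$ and $e=0$. For $k=1,\dots,n$, perform in order
$$
w=u-\frac{2\cos^2\theta}{L}X^Tr,\qquad
\beta^k=\operatorname{soft}\Big(w,\frac{\lambda\sin2k\theta}{L\tan\theta}\Big),\qquad u\leftarrow2\beta^k-w,
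$$
$$
e\leftarrow e+2\sin^2\theta\cdot r,\qquad r\leftarrow r+2(X\beta^k-y-e).
$$
The second line is skipped when $k=n$. The output is $\widehat\beta=2\tan\theta\sum_{k=1}^n\sin(2k\theta)\beta^k$. For $n=1$ this is one proximal gradient step of length $3/(2L)$.

**Remark 2.** Our lower bounds use a general matrix $C$ and a Euclidean ball $\mathcal Q$. For a narrower class of methods, the ordinary fused lasso is almost as hard. Consider methods that use only matrix products, linear combinations, and coordinatewise maps that fix zero. Both SPG and Algorithm 1 are of this type for that penalty.

Take $J=m+2$, $\beta^0=0$ and $f(\beta)=\frac L2(\beta_1-a)^2+\gamma\sum_j|\beta_{j+1}-\beta_j|$. After $m$ products with $C^T$, the last coordinate is still zero, so the error is at least $\gamma a-\gamma^2/(2L)$. Here $c=2\gamma$, $2D=m+1$ and $R=a\sqrt{m+2}$. For large $a$ the error therefore exceeds $\sqrt{2D}\,cR/(2m+3)$.

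Besides its four products, an iteration in Theorem 2(a) uses one projection onto $\mathcal Q$, two soft-thresholdings and $O(1)$ vector operations. If $J<N$, we may first replace $X$ by its $J\times J$ triangular QR factor and transform $y$ accordingly. The time per iteration is then $O(J\min(J,N)+\sum_g|g|)$ for overlapping groups and $O(J\min(J,N)+|E|)$ for graphs, as it is for SPG.

### 3.5. Summary and discussions

The improvement over (1.1) is a factor of about four. Theorem 2(b) shows that, in this model, only a bounded number of further iterations can be saved. The smoothed function $\widetilde f$ appears in our guarantee, but the algorithm never takes a gradient step on it.

The results have three limitations. The staircase depends on the iteration budget, which must be chosen in advance, whereas SPG can be stopped at any time. The lower bounds concern deterministic methods in high dimension. They also do not restrict algorithms that read the entries of $C$ and exploit its combinatorial structure.

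## 4. Related optimization methods

### 4.1. Connections with splitting and Chebyshev methods

Each step of Algorithm 1 is a reflected proximal step, as in Peaceman–Rachford splitting [Lions and Mercier (1979)]. O'Connor and Vandenberghe (2020) used the lifting of Section 3.1 to identify the method of Chambolle and Pock (2011) with Douglas–Rachford splitting. Chambolle and Pock also accelerated their method by varying its step sizes. Chari, Jang, Ryu and Açıkmeşe (2026) obtained an optimal leading constant for an accelerated splitting method, measuring distance to the solution under strong convexity.

Choosing coefficients so that a weighted sum of convexity inequalities closes exactly is the viewpoint of performance estimation [Drori and Teboulle (2014)]. What we add is the criterion (3.1), which generates such coefficients for three functions and any order of steps.

For linear equations without a penalty, Nemirovsky (1992) established the exact Chebyshev bound on the residual, with its factor $1/(2m+1)$. Our lower bound $\mathcal E_2$ transfers his result to the present class. The new point about this term is that it remains attainable for every $\mathcal Q$ and in the presence of the $\ell_1$ penalty.

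### 4.2. Related work on upper and lower bounds

Table 1 lists the smallest constants we know how to obtain from earlier guarantees, with all parameters tuned to the budget $t$.

**Table 1.** Asymptotic constants in the error after $t$ products with each matrix.

| Method | Coefficient of $LR^2/t^2$ | Coefficient of $\sqrt{2D}\,cR/t$ |
|---|---|---|
| SPG [Chen et al. (2012)] | $2$ | $2$ |
| OptISTA applied to $\widetilde f$ [Jang et al. (2025)] | $1$ | $\sqrt2$ |
| Over-relaxed primal–dual, no smooth term [Chambolle and Pock (2016)] | – | $1$ |
| Theorem 3(a) | $\pi^2/32\approx0.308$ | $1/2$ |
| Lower bound for each coefficient, Theorem 3(b) | $\pi^2/32$ | $1/2$ |

OptISTA extends the optimized gradient method of Kim and Fessler (2016). It is exactly optimal when the loss is an arbitrary smooth convex function accessed through values and gradients. We can do better because our loss is a known function of $X\beta$.

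Other accelerated smoothing and primal–dual methods include those of Chen, Lan and Ouyang (2014), Tran-Dinh, Fercoq and Cevher (2018), and Condat, Sadiev and Richtárik (2026). Separate budgets of orders $\varepsilon^{-1/2}$ and $\varepsilon^{-1}$ were obtained by the gradient sliding method of Lan and Ouyang (2022). Theorem 3 gives such a bound with the best coefficient in each term.

Ouyang and Xu (2021) proved lower bounds of the right order for bilinear saddle-point problems. Like them, we use chain-structured instances and the resisting oracle of Nemirovsky and Yudin (1983). One additional difficulty is that the $\ell_1$ penalty is known to the method and is not rotation invariant. We handle it by choosing the hidden directions close to coordinate axes.

### 4.3. Related work using further structure

Faster rates hold under error-bound conditions, as in homotopy smoothing [Xu, Yan, Lin and Yang (2016)]. For polyhedral penalties, Li and Wang (2026) obtain total complexity $O(\varepsilon^{-1/2}\log\varepsilon^{-1})$. These bounds involve growth constants of the instance, so they are not uniform over $\mathcal P$. Network flow algorithms evaluate certain structured proximal operators directly [Chambolle and Darbon (2009), Mairal et al. (2010)], and so fall outside the model of Section 2.

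## 5. Extensions to other losses and multi-task regression

### 5.1. Smooth losses of a linear predictor

Let $g(\beta)=\ell(X\beta)$, where $\ell$ is convex and has a $1$-Lipschitz gradient. After rescaling $X$, this includes the logistic loss. The function $\ell^*-\frac12\|\cdot\|^2$ is convex, and its conjugate $h$ satisfies
$$
\ell(z)=\min_{z'}\{h(z')+\tfrac12\|z-z'\|^2\},
$$
with the minimum attained at $z'=z-\nabla\ell(z)$.

Take $F_1=h\circ A_1$. Proposition 1 then holds with
$$
\alpha_1=\arg\max_\alpha\{\alpha^TA_1x-h^*(\alpha)-\tfrac{\tau L}{2}\|\alpha\|^2\},
$$
which splits into $N$ scalar problems when $\ell$ is a sum over observations. The proof of Theorem 1 uses the loss only through (A.3) below, and (A.3) holds with $u'=u-A_1^T\nabla\ell(X\beta)/L$. All the upper bounds therefore carry over. Likewise, $\lambda\|\beta\|_1$ may be replaced by any closed proper convex function whose proximal operator is available.

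### 5.2. Multi-task regression

For a coefficient matrix $B\in\mathbb R^{J\times K}$, the multi-task problems of Chen et al. (2012) use the linear maps $B\mapsto XB$ and $B\mapsto CB^T$. With respect to the Frobenius norm, these maps have norms $\|X\|$ and $\|C\|$. The upper bounds thus apply with $D=J|\mathcal G|/2$ or $D=J|E|/2$.

## 6. Conclusions and future work

We have determined the iteration complexity of structured sparse regression by matrix–vector products to within three iterations, and the minimax error of the lasso exactly. Both are attained by one algorithm with different staircases.

For freely ordered products with separate budgets, Theorem 3 places the minimax error between $\max(\mathcal E_1,\mathcal E_2)$ and $\mathcal E_1+\mathcal E_2$, and its exact value is open. We also do not know the best constants for randomized methods or for methods that are not told their budget. All our results concern the worst case, and an empirical comparison with SPG remains to be made.

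## Appendix

### A.1. Proof of Proposition 1

The formula for $F_0$ is immediate. For $l=1,2$ put $x'=x-\tau A_l^T\alpha_l$, so that $A_lx'=A_lx-\tau c_l^2\alpha_l$.

For $l=1$ this gives $A_1x'=y$. For $l=2$, the optimality condition of the projection shows that $A_2x'$ is normal to $\mathcal Q$ at $\alpha_2$. In both cases $A_l^T\alpha_l\in\partial F_l(x')$, which means that $x'=\operatorname{prox}_{\tau F_l}(x)$.

For a stored vector, $A_lx=K_l(\beta-K_l^T\eta_l)+c_l^2\eta_l$ requires one product with $K_l$. The nonzero blocks of $A_l^T\alpha_l$ are $K_l^T\alpha_l$ and $S_l\alpha_l$, so its stored form requires only the product $K_l^T\alpha_l$. ∎

### A.2. Proof of Proposition 2

Write $P_i=P(s_i)$. At the vertex $s_i$, put $a=(b_0-b_1,\,b_0-b_2)^T$. Then
$$
G_i:=\Lambda-P_i^TP_i=\operatorname{diag}\Big(\frac{1-b_1^2}{L},\frac{\mu}{c^2}\Big)-\frac{aa^T}{\rho},
$$
which is positive semidefinite by (3.1) and the Cauchy–Schwarz inequality. Also,
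$$
P_i-P_{i-1}=\omega_i\big(\rho^{-1/2},\ L^{-1/2}\mathbf 1\{l_i=1\}\big)^Td_{l_i}^T .
$$

Set $Y_0=G_0^{1/2}$, and suppose that $Y_{i-1}^TY_{i-1}=G_{i-1}$. Let $e\ne0$ be orthogonal to $d_{l_i}$. Then $P_ie=P_{i-1}e$, so $\|G_i^{1/2}e\|=\|Y_{i-1}e\|$. Choose a rotation $O_i$ with $O_iG_i^{1/2}e=Y_{i-1}e$, and put $Y_i=O_iG_i^{1/2}$.

Let $W_i$ have upper half $P_i$ and lower half $Y_i$. Then $W_i^TW_i=\Lambda$ and $(W_i-W_{i-1})e=0$. Hence $W_i-W_{i-1}=\omega_iv_id_{l_i}^T$ for a vector $v_i$ with the stated first two entries.

Finally, let $z=(W_i+W_{i-1})^Tv_i$. We have
$$
0=W_i^TW_i-W_{i-1}^TW_{i-1}=\tfrac{\omega_i}{2}(zd_{l_i}^T+d_{l_i}z^T).
$$
Since $d_{l_i}\neq0$, this forces $z=0$. ∎

### A.3. Proof of Theorem 1

Consider all $I$ steps, including those that are not executed. Steps 1–3 give
$$
q^i\in\omega_i\partial F_{l_i}(x^i),\qquad x^0-x^i=\tfrac12(Z_{i-1}+Z_i)v_i .
$$
Therefore $\|Z_i\|_F^2-\|Z_{i-1}\|_F^2=2\langle q^i,x^0-x^i\rangle$. Writing $z_1,\dots,z_4$ for the columns of $Z_I$, we obtain

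$$
\sum_i\langle q^i,x^i-x^0\rangle=-\frac12\sum_{k=1}^4\|z_k\|^2,\qquad
\sum_iq^i=\sqrt\rho\,z_1,\qquad
\sum_{i:\,l_i=1}q^i=\sqrt L\,z_2 .\tag{A.1}
$$

By Proposition 2,
$$
\begin{aligned}
Z_iW_i-Z_{i-1}W_{i-1}
&=\tfrac12q^iv_i^T(W_i+W_{i-1})+\tfrac12(Z_i+Z_{i-1})(W_i-W_{i-1})\\
&=\omega_i(x^0-x^i)d_{l_i}^T .
\end{aligned}
$$
The step lengths in each coordinate sum to one. Put $\bar x_l=\sum_{i:\,l_i=l}\omega_ix^i$. Summing the last identity shows that $Z_IW_I$ has columns $\bar x_0-\bar x_1$ and $\bar x_0-\bar x_2$. The upper half of $W_I$ is zero, so its lower half is an orthogonal matrix times $\Lambda^{1/2}$. Hence

$$
\|z_3\|^2+\|z_4\|^2=L\|\bar x_0-\bar x_1\|^2+\frac{c^2}{\mu}\|\bar x_0-\bar x_2\|^2 .\tag{A.2}
$$

Fix $\beta$, and let $u=(\beta,0,0)$ and $u'=u-A_1^T(X\beta-y)/L$. Since $\bar x_0=(\widehat\beta,0,0)$ and $A_1A_1^T=LI$,

$$
g(\beta)=F_1(u')+\tfrac L2\|u-u'\|^2,\qquad
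g(\widehat\beta)\le F_1(\bar x_1)+\tfrac L2\|\bar x_0-\bar x_1\|^2 .\tag{A.3}
$$

Writing $C\widehat\beta=A_2\bar x_2+A_2(\bar x_0-\bar x_2)$ in the definition of $f_\mu$ gives

$$
f_\mu(\widehat\beta)\le F_2(\bar x_2)+\frac{c^2}{2\mu}\|\bar x_0-\bar x_2\|^2 .\tag{A.4}
$$

Jensen's inequality, the subgradient inequalities and (A.1) now yield
$$
\begin{aligned}
\sum_{l=0}^2F_l(\bar x_l)&-F_0(u)-F_1(u')-F_2(u)\\
&\le-\frac12\sum_{k=1}^4\|z_k\|^2+\sqrt\rho\,\langle z_1,x^0-u\rangle+\sqrt L\,\langle z_2,u-u'\rangle\\
&\le\frac\rho2\|\beta-\beta^0\|^2+\frac L2\|u-u'\|^2-\frac12\big(\|z_3\|^2+\|z_4\|^2\big).
\end{aligned}
$$
Substituting (A.2)–(A.4) proves the first assertion. The second follows from (2.1). ∎

If $\Omega\equiv0$, we delete $F_2$, the coordinate $b_2$, the second term of (3.1), the second column of $P$ and the second entries of the $d_l$. Then $\Lambda=1/L$ and $Y_i=G_i^{1/2}$ are scalars, and $Z_i$ has three columns. The same proof gives $f(\widehat\beta)\le f(\beta)+\frac\rho2\|\beta-\beta^0\|^2$.

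### A.4. Proof of Theorem 2(a) and (c)

Put $\chi=\cot\psi$ and $\tau=(\psi+\chi)/(2T)$. From (1.2),

$$
\frac{L\tau R^2}{T}=\frac{4\varepsilon}{\psi+2\chi},\qquad
\frac{L\tau^2R^2}{2}=\frac{\varepsilon(\psi+\chi)}{\psi+2\chi},\qquad
\frac{Dc^2\sin^2\psi}{L}=\frac{\varepsilon\chi}{\psi+2\chi}.\tag{A.5}
$$

We also use the identity

$$
\frac{\cos((2k\mp1)\theta)}{\cos\theta}=\cos2k\theta\pm\tan\theta\sin2k\theta .\tag{A.6}
$$

*Part (a).* Choose $\rho=L\tau^2$ and $\mu=c^2\sin^2\psi/L$. By (A.5), $\mu D+\rho R^2/2=\varepsilon$. Let
$$
n=\Big\lceil\frac{\psi}{2\arctan\tau}\Big\rceil,\qquad\theta=\frac{\psi}{2n},\qquad t=n+\Big\lceil\frac{\chi}{2\tau}\Big\rceil .
$$
For $0\le k\le n$, set $a_{2k}=\cos2k\theta$ and $a_{2k+1}=\cos((2k+1)\theta)/\cos\theta$. Continue with $a_{j+1}=a_j-\tau\sin\psi$ for $j\ge2n+1$, and replace every negative term by zero.

This sequence is nonincreasing, and $a_0=a_1=1$. Since $a_{2n+1}\le\cos\psi$, we have $a_{2t+1}=0$. For $1\le k\le t$,

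$$
|a_{2k\pm1}-a_{2k}|\le\tau\min\Big\{\sqrt{1-a_{2k}^2},\ \sin\psi\Big\}.\tag{A.7}
$$

For $k\le n$, this follows from (A.6), $\tan\theta\le\tau$ and $2k\theta\le\psi$. For $k>n$, it follows from $0\le a_{2k}\le\cos\psi$.

In iteration $k=1,\dots,t$, make the four moves
$$
b_1\leftarrow a_{2k},\qquad b_0\leftarrow a_{2k},\qquad b_2\leftarrow a_{2k+1},\qquad b_0\leftarrow a_{2k+1},
$$
omitting any move of length zero. Finish with the unexecuted move $b_1\leftarrow0$.

At every vertex, one term of (3.1) vanishes and the other is at most $L\tau^2$ by (A.7). Theorem 1 therefore gives error at most $\varepsilon$. By Proposition 1, each iteration uses each of the four matrices at most once. Since $\arctan\tau\ge\tau/(1+\tau)$,
$$
t<\frac{\psi+\chi}{2\tau}+\frac\psi2+2<T+3 .
$$

*Part (c).* By (1.2), the first inequality is equivalent to
$$
(\psi+\chi)(\psi+2\chi)\le\frac{\pi^2}{4}+\frac{4\chi(1+\chi^2)}{\psi+2\chi}.
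$$
Multiplying by $\psi(\psi+2\chi)$ and writing $x=\psi\cot\psi$ turns this into

$$
x\Big(5\psi^2+8x-4-\frac{\pi^2}{2}\Big)\le\psi^2\Big(\frac{\pi^2}{4}-\psi^2\Big).\tag{A.8}
$$

The Taylor series of $\psi\cot\psi$ gives $x\le1-\psi^2/3$. The bracket on the left is therefore at most $\frac73\psi^2+4-\frac{\pi^2}{2}$. This is at most $2\psi^2$, because $\psi^2/3<\pi^2/12<\pi^2/2-4$.

The first term of the expansion
$$
\frac{\tan\psi}{\psi}=\sum_{k\ge1}\frac{8}{(2k-1)^2\pi^2-4\psi^2}
$$
gives $2x\le\pi^2/4-\psi^2$. These two estimates prove (A.8). The second inequality of part (c) follows from $\frac14\sqrt{\pi^2/8}<0.28$. ∎

### A.5. Proof of Theorem 3(a)

Let $\theta=\pi/(4n+2)$ and $d=1/(2m+1)$. Move $b_0$ down from $1$ to $0$, pausing as follows.

- At $b_0=\cos((2k-1)\theta)/\cos\theta$, lower $b_1$ to $\cos2k\theta$, for $k=1,\dots,n$.
- At $b_0=1-(2k-1)d$, lower $b_2$ to $1-2kd$, for $k=1,\dots,m$.

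Once $b_0=0$, lower $b_1$ and $b_2$ to zero by unexecuted steps.

By (A.6) and $\cos((2n+1)\theta)=0$, every vertex satisfies $(b_0-b_1)^2\le(1-b_1^2)\tan^2\theta$. Every vertex also satisfies $|b_0-b_2|\le d$. The staircase is thus admissible for any $\mu>0$ with
$$
\rho=L\tan^2\theta+c^2d^2/\mu .
$$
Theorem 1 with $\mu=cdR/\sqrt{2D}$ gives the bound $\mathcal E_1+\mathcal E_2$. For the lasso we drop $b_2$ and take $\rho=L\tan^2\theta$, which gives $\mathcal E_1$. ∎

### A.6. Two lemmas for the lower bounds

**Definition 2.** Let $p\ge1$ and $0\le p_1\le p$. A *chain* with parameters $(p_1,p)$ is a function on $\mathbb R^p$ of the form
$$
\Phi(\xi)=\Psi(B\xi-be_1)-s\xi_1,\qquad
\Psi(r)=\frac12\sum_{k\le p_1}r_k^2+\sqrt{2D}\Big(\sum_{k>p_1}r_k^2\Big)^{1/2}.
$$
Here $B$ is a $p\times p$ lower bidiagonal matrix. Its first $p_1$ rows, the *loss rows*, form a matrix of norm at most $\sqrt L$. Its remaining rows, the *penalty rows*, form a matrix of norm at most $c$. We require that either $s=0$, or else $p_1\ge1$ and $B_{11}=b=0$.

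The chain has *gap* $\Gamma>0$ if there are $\lambda\ge0$ and a vector $\xi^*$ with positive entries and $\|\xi^*\|\le R$ such that:

(i) $\xi^*$ is the unique minimizer of $\Phi(\xi)+2\lambda\sum_k(\xi_k-\xi_k^*)_+$;

(ii) $\Phi(\xi)\ge\Phi(\xi^*)+\Gamma$ whenever $\xi_p=0$.

A run of a method *traverses* the chain if it contains, as a subsequence, $p_1$ products with $X^T$ followed by $p-p_1$ products with $C^T$.

**Lemma 1.** *Suppose a method has a fixed finite budget of products that does not allow it to traverse a chain with gap $\Gamma$. Then its worst-case error on $\mathcal P$ is at least $\Gamma$. If $p_1=p$, instances with $C=0$ suffice.*

*Proof.* Fix $\Gamma'<\Gamma$. We construct an instance on which the error exceeds $\Gamma'$.

*Step 1: perturbing the chain.* Replace $\Phi(\xi)$ by $\vartheta^3\Phi(\xi/\vartheta)$, with $\vartheta<1$ close to one. This scales the loss rows by $\vartheta^{1/2}$, the penalty rows and $\lambda$ by $\vartheta^2$, the vector $\xi^*$ by $\vartheta$, and the gap by $\vartheta^3$. We may therefore assume that all three norm bounds are strict and that still $\Gamma>\Gamma'$.

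Let $\eta>0$. If $s\ne0$, replace $(B_{11},b,s)$ by $(\sqrt\eta,\,s/\sqrt\eta,\,0)$, which adds $\eta\xi_1^2/2$ and a constant to $\Phi$. In either case, call the resulting nonnegative function $\Phi_\eta$. Let $\xi^\eta$ minimize
$$
H(\xi)=\Phi_\eta(\xi)+\frac\eta2\|\xi\|^2+2\lambda\sum_k(\xi_k-\xi^*_k)_+ .
$$
From $H(\xi^\eta)\le H(\xi^*)$ we get $\|\xi^\eta\|^2\le2R^2$, and also that $\xi^\eta$ minimizes the function in (i) to within $\eta R^2$. Hence $\xi^\eta\to\xi^*$ as $\eta\to0$. By (ii),

$$
\Phi_\eta(\xi)\ge H(\xi^*)+\Gamma-\eta R^2\qquad\text{whenever }\xi_p=0 .\tag{A.9}
$$

Fix $\eta$ so small that $\|\xi^\eta\|<R$, that $\Gamma-\eta R^2>\Gamma'$, and that the loss rows have squared norm less than $L-\eta$.

*Step 2: the instances.* Let $M$ be large. Divide $J=pM$ coordinates into $p$ blocks of size $M$, and set $\beta^0_j=-\xi^*_k$ on block $k$.

Let $U$ have orthonormal columns $\mathbf u_1,\dots,\mathbf u_p$, all orthogonal to $\beta^0$. Let $V_1$ and $V_2$ each have $M$ rows and orthonormal columns, denoted $\mathbf v_1,\dots,\mathbf v_{p_1}$ and $\mathbf v_{p_1+1},\dots,\mathbf v_p$ respectively. Define
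$$
\begin{pmatrix}X'\\C\end{pmatrix}
=\begin{pmatrix}V_1&0\\0&V_2\end{pmatrix}\Big(BU^T-\frac{b\,e_1(\beta^0)^T}{\|\beta^0\|^2}\Big),\qquad
X=\begin{pmatrix}X'\\\sqrt\eta\,I\end{pmatrix},\qquad
y=\begin{pmatrix}0\\\sqrt\eta\,\beta^0-\lambda\mathbf 1/\sqrt\eta\end{pmatrix}.
$$
Let $\mathcal Q$ be the centered ball of radius $\sqrt{2D}$. The data given to the method do not depend on $U,V_1,V_2$, and $C=0$ if $p_1=p$.

Write $\delta=\beta-\beta^0$. Up to an additive constant, the objective is

$$
\bar f(\delta)=\Psi\Big(BU^T\delta-be_1-be_1\frac{\langle\beta^0,\delta\rangle}{\|\beta^0\|^2}\Big)+\frac\eta2\|\delta\|^2+2\lambda\sum_j(\delta_j+\beta^0_j)_+ .\tag{A.10}
$$

*Step 3: the adversary.* We choose the columns during the run. Each new column is taken orthogonal to all vectors queried so far in its space. For a query to $X^T$, this refers to the part multiplied by $X'^T$.

At *level* $k$, the columns $\mathbf u_1,\dots,\mathbf u_k$ and $\mathbf v_1,\dots,\mathbf v_{k+1}$ have been chosen. We start at level $0$. Because $B$ is lower bidiagonal, these columns determine the answer to any product with $X$ or $C$. They also determine the answer to a transposed product, unless the queried matrix contains row $k+1$ of $B$. In that case only $\mathbf u_{k+1}$ is missing, and we move to level $k+1$.

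The method cannot traverse the chain, so it stops below level $p$. We treat its output as one more query vector and then choose the remaining columns. All earlier answers are consistent with the resulting instance, and $\mathbf u_p^T(\widehat\beta-\beta^0)=0$.

The column $\mathbf u_k$ is chosen as follows. Let $\Pi$ be the orthogonal projection onto the span of $\beta^0$, the queries in $\mathbb R^J$ so far, and $\mathbf u_1,\dots,\mathbf u_{k-1}$. Its trace is bounded independently of $M$. Some coordinate $j_k$ in block $k$ therefore has $\|\Pi e_{j_k}\|^2=O(1/M)$. Let $\mathbf u_k$ be the normalization of $(I-\Pi)e_{j_k}$. With $E=(e_{j_1},\dots,e_{j_p})$, we get $\|U-E\|=O(M^{-1/2})$.

*Step 4: letting $M\to\infty$.* Since $\|\beta^0\|\to\infty$, the bounds $\|X\|^2\le L$ and $\|C\|\le c$ hold for large $M$.

We have $\bar f(\delta)\ge\eta\|\delta\|^2/2$ and $\bar f(0)=\Phi_\eta(0)$. Hence there is $R_1\ge R$, independent of $M$, such that $\bar f(\delta)>\bar f(0)+\Gamma$ whenever $\|\delta\|>R_1$.

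Let $f^\circ$ be (A.10) with its first term replaced by $\Phi_\eta(E^T\delta)$. On the ball of radius $R_1$, we have $|\bar f-f^\circ|=o(1)$ uniformly. The function $f^\circ$ is $\eta$-strongly convex and attains its minimum $H(\xi^\eta)$ at $E\xi^\eta$. Thus the minimizer of $\bar f$ lies within $o(1)$ of $E\xi^\eta$, and the instance belongs to $\mathcal P$ for large $M$. Moreover, $\min\bar f\le H(\xi^*)+o(1)$.

Put $\widehat\delta=\widehat\beta-\beta^0$. If $\|\widehat\delta\|>R_1$, the error exceeds $\Gamma$. Otherwise, the last entry of $U^T\widehat\delta$ is zero, and (A.9) gives
$$
\bar f(\widehat\delta)\ge\Phi_\eta(U^T\widehat\delta)-o(1)\ge H(\xi^*)+\Gamma-\eta R^2-o(1).
$$
In both cases the error exceeds $\Gamma'$ for large $M$. ∎

For $z\in\mathbb R^{n+1}$, write $|z|_n^2=\sum_{k\le n}z_k^2+\frac12z_{n+1}^2$. The inequality $(a-b)^2\le2a^2+2b^2$ gives

$$
2z_1^2+\sum_{k=1}^n(z_{k+1}-z_k)^2\le4|z|_n^2 .\tag{A.11}
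$$

**Lemma 2.** *Let $n\ge0$ and $0<\psi\le\pi/2$, and suppose that $\theta=\psi/(2n+1)<\pi/2$. Put $h_k=\sin((2k-1)\theta)$ and*
$$
q(z)=\sum_{k=1}^nh_kh_{k+1}\Big(\frac{z_{k+1}}{h_{k+1}}-\frac{z_k}{h_k}\Big)^2,\qquad\phi(z)=q(z)-4z_1 .
$$
*Then $q(z)\le4\cos^2\theta\,|z|_n^2$, every entry of $\nabla\phi(\mathbf 1)$ is negative, and for all $z$,*

$$
\phi(z)+\frac{4\sin\theta}{\sin\psi}z_{n+1}-\phi(\mathbf 1)\ge2(2n+1)\sin^2\theta+4\sin\theta\cot\psi .\tag{A.12}
$$

*Proof.* We have $h_{k+1}+h_{k-1}=2h_k\cos2\theta$, $h_0=-h_1$ and $h_n/h_{n+1}=\cos2\theta-\sin2\theta\cot\psi$. Comparing coefficients gives
$$
q(z)=2z_1^2+\sum_{k=1}^n(z_{k+1}-z_k)^2-4\sin^2\theta\,|z|_n^2-\sin2\theta\cot\psi\;z_{n+1}^2 .
$$
Together with (A.11), this proves the first claim.

The gradient of $2z_1^2-4z_1+\sum_k(z_{k+1}-z_k)^2$ vanishes at $\mathbf 1$, so the identity also proves the second claim. It further gives
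$$
\phi(\mathbf 1)=-2-2(2n+1)\sin^2\theta-\sin2\theta\cot\psi .
$$

Let $\Delta_k=z_{k+1}/h_{k+1}-z_k/h_k$. Since $\sin2\theta/(h_kh_{k+1})=\cot((2k-1)\theta)-\cot((2k+1)\theta)$,
$$
\begin{aligned}
\phi(z)+\frac{4\sin\theta}{\sin\psi}z_{n+1}
&=\sum_{k=1}^n\big(h_kh_{k+1}\Delta_k^2+4\Delta_k\sin\theta\big)\\
&\ge-\sum_{k=1}^n\frac{4\sin^2\theta}{h_kh_{k+1}}=-2+2\tan\theta\cot\psi .
\end{aligned}
$$
Subtracting $\phi(\mathbf 1)$ and using $\sin2\theta+2\tan\theta\ge4\sin\theta$ gives (A.12). ∎

### A.7. Proof of Theorem 2(b)

Keep $\psi,\chi,\tau$ from Appendix A.4. Let $n$ be the largest nonnegative integer with $(2n+1)\tau\le\psi$, or $n=0$ if there is none. Put
$$
\theta=\frac{\psi}{2n+1},\qquad m=\Big\lfloor\frac{\chi}{2\tau}\cdot\frac{\sin^2\theta}{\theta^2}\Big\rfloor,\qquad p_1=n+1,\qquad p=n+1+m .
$$
Then $n>\psi/(2\tau)-3/2$ and $\theta<3\tau$. If $n\ge1$, we also have $\theta\ge\tau$.

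Since $\sin^2\theta\ge\theta^2(1-\theta^2/3)$ and $\chi\theta\le\psi\cot\psi<1$, we get $m>\chi/(2\tau)-3/2$. Hence

$$
n+m>T-3 .\tag{A.13}
$$

Set
$$
\sigma_2=\frac{R^2}{T},\qquad\sigma_1=\frac{\sigma_2\theta}{\tau},\qquad\kappa=\frac{L\tau\sigma_2\theta}{8\sin^2\theta}.
$$
Relate $\xi\in\mathbb R^p$ to $z\in\mathbb R^p$ by the positive diagonal scaling for which
$$
\|\xi\|^2=\sigma_1|z|_n^2+\frac{\sigma_2}{2}\sum_{k=n+1}^{p-1}(z_k^2+z_{k+1}^2).
$$
Here $|z|_n$, and $\phi(z)$ below, involve only the first $n+1$ coordinates. Let $\xi^*$ correspond to $z=\mathbf 1$, and define
$$
\Phi(\xi)=\kappa\phi(z)+\sqrt{2D}\,\frac{c\sqrt{\sigma_2}}{2}\Big(\sum_{k=n+1}^{p-1}(z_{k+1}-z_k)^2\Big)^{1/2}.
$$
This has the form required in Definition 2, with the first row of $B$ equal to zero. We check the remaining conditions.

*Norms.* If $n=0$, then $q=0$. Otherwise, Lemma 2 bounds the squared norm of the loss rows by
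$$
\frac{8\kappa\cos^2\theta}{\sigma_1}=\frac{L\tau^2}{\tan^2\theta}\le L .
$$
The penalty rows have norm at most $c$, because $(z_{k+1}-z_k)^2\le2z_k^2+2z_{k+1}^2$. Finally,
$$
\|\xi^*\|^2=\sigma_2\Big(\frac{\psi}{2\tau}+m\Big)\le\sigma_2T=R^2 .
$$

*Condition (i).* The function $\phi$ is convex, and its gradient at $\mathbf 1$ has negative entries. For large $\lambda$, the function $\kappa\phi(z)+2\lambda\sum_{k\le n+1}(\xi_k-\xi^*_k)_+$ is therefore minimized exactly when $z_1=\dots=z_{n+1}=1$. The remaining terms are nonnegative. Given $z_{n+1}=1$, they vanish exactly when all remaining $z_k$ equal one.

*Condition (ii).* Suppose $z_p=0$. If $m\ge1$, the Cauchy–Schwarz inequality bounds the second term of $\Phi$ from below by $\sqrt{Dc^2\sigma_2/(2m)}\,|z_{n+1}|$. By (A.5) and the choice of $m$,
$$
\frac{Dc^2\sigma_2}{2m}=\frac{L^2\tau\sigma_2^2\chi}{8m\sin^2\psi}
\ge\frac{L^2\tau^2\sigma_2^2\theta^2}{4\sin^2\theta\sin^2\psi}
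=\Big(\frac{4\kappa\sin\theta}{\sin\psi}\Big)^2 .
$$
If $m=0$, then $z_{n+1}=0$. In both cases, (A.12) and (A.5) give condition (ii) with
$$
\Gamma=\kappa\big(2(2n+1)\sin^2\theta+4\chi\sin\theta\big)
=\frac{\varepsilon}{\psi+2\chi}\Big(\psi+2\chi\frac{\theta}{\sin\theta}\Big)>\varepsilon .
$$

Now let a method use $t\le T-3$ iterations. By (A.13), $t<n+m$. Its $(n+1)$st product with $X^T$, if there is one, occurs in iteration $n+1$ or later. At most $t-n<m$ products with $C^T$ can follow it. The method therefore cannot traverse the chain, and Lemma 1 completes the proof. ∎

### A.8. Proof of Theorem 3(b)

*The bound $\mathcal E_1$.* Apply Lemma 2 with $\psi=\pi/2$ and $\theta=\pi/(4n+2)$, and take $p_1=p=n+1$. Scale diagonally so that $\|\xi\|^2=\sigma|z|_n^2$, where $\sigma=2R^2/(2n+1)$. Define
$$
\Phi(\xi)=\frac{L\sigma}{8\cos^2\theta}\,\phi(z).
$$
The loss rows have squared norm at most $L$, and $z=\mathbf 1$ corresponds to a vector $\xi^*$ of norm $R$. Condition (i) holds as in Appendix A.7. By (A.12), the chain has gap
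$$
\frac{L\sigma}{8\cos^2\theta}\cdot2(2n+1)\sin^2\theta=\mathcal E_1 .
$$
Traversing it requires $n+1$ products with $X^T$. Lemma 1 gives the bound, using instances with $C=0$.

*The bound $\mathcal E_2$.* Take $p_1=0$ and $p=m+1$. Scale so that $\|\xi\|^2=\sigma|z|_m^2$, where $\sigma=2R^2/(2m+1)$. Define
$$
\Phi(\xi)=\sqrt{2D}\,\frac{c\sqrt\sigma}{2}\Big(2(z_1-1)^2+\sum_{k=1}^m(z_{k+1}-z_k)^2\Big)^{1/2}.
$$
By (A.11), the penalty rows have norm at most $c$. The unique minimizer is $z=\mathbf 1$, where $\|\xi\|=R$ and $\Phi=0$. Thus condition (i) holds with $\lambda=0$.

If $z_{m+1}=0$, then $1=(1-z_1)+\sum_{k=1}^m(z_k-z_{k+1})$. The Cauchy–Schwarz inequality gives
$$
\Phi(\xi)\ge\frac{\sqrt{2D}\,c\sqrt\sigma}{2\sqrt{m+1/2}}=\mathcal E_2 .
$$
Traversing this chain requires $m+1$ products with $C^T$, so Lemma 1 applies. ∎
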